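# A PENALTY PROOF OF THE DENSITY THEOREM FOR SUPER EFFICIENCY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the density theorem of Borwein and Zhuang. The theorem concerns a Banach space ordered by a cone with a closed bounded base, and a nonempty set which is either weakly compact or, if the base is weakly compact, weakly closed and lower bounded. It asserts that efficient points exist and that each is a norm limit of super efficient points. We obtain these points by adding a multiple of the distance from the negative cone to a linear functional. No dilating cones and no existence theorems for efficient points are used.

## 0. INTRODUCTION

When several criteria are minimized at once, an efficient decision may still allow a gain in one criterion at an incomparably smaller loss in the others. The various notions of *proper efficiency* exclude such decisions, and a density theorem shows that not too much has been excluded. The first theorem of this kind, for compact convex sets in $\mathbb{R}^m$, is in [Arrow 1]. Borwein and Zhuang introduced *super efficiency* and proved a density theorem for it which needs no convexity [Borwein-Zhuang, Theorem 4.2].

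Their proof enlarges the ordering cone to a family of dilating cones, following [Henig 1]. They show that these cones have closed bounded bases, and hence the Daniell property, and that they cut small sections from the set near an efficient point. An existence theorem from [Borwein 1] supplies a minimal point of each section, and a further argument shows that this point is super efficient. Related density results may be found in [Jahn 1], [Petschke 1], [Bednarczuk-Song], [Göpfert 1], [Newhall-Goodrich] and [Kasimbeyli 1]. Dilating cones remain the tool in the recent nonconvex results of [García-Castaño 1] and in the short argument for compact convex sets sketched in [Daniilidis 1].

In this note we prove the full theorem of Borwein and Zhuang without changing the cone. We work with the functions $\phi+nd$, where $\phi$ is a linear functional and $d$ is the distance from the negative cone. By weak compactness, an efficient point placed at the origin almost minimizes $\phi+nd$ when $n$ is large. Ekeland's principle gives a point close to it, and one line of calculation shows that this point is super efficient. We include the short proof of Ekeland's principle, so that only the separation theorem and elementary topology are taken for granted.

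The ingredients are known. The distance function, in its oriented form [Hiriart-Urruty 1], was used to characterize super efficiency in [Zaffaroni 1]; our criterion (2.2) is the easy half of that characterization. In [Ha 1] it is combined with dilating cones to obtain versions of Ekeland's principle for super minimizers. Comparing a functional with the norm on a cone goes back to [Bishop-Phelps], and was used for density theorems in [Jahn 1] and [Petschke 1]. In $\mathbb{R}^m$ with the maximum norm and the usual order, $\phi+nd$ is essentially the augmented Chebyshev function of [Steuer-Choo]. Our compactness step is a shortened form of the one in [Borwein-Zhuang]. What we offer is the proof that results from combining them.

## 1. PRELIMINARIES

In what follows $X$ is a real normed space with closed unit ball $B$, $C$ is a nonempty subset of $X$, and $S$ is a closed convex pointed cone. We assume that $S$ has a *bounded base* $\Theta$. This means that $\Theta$ is bounded and convex, $0\notin\operatorname{cl}(\Theta)$, and $S=\operatorname{cone}(\Theta)$, where $\operatorname{cone}(A):=\{ta \mid t\ge0,\ a\in A\}$.

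We fix the following notation.

(1) $E(C,S)$ is the set of *efficient points* of $C$, that is, of those $x\in C$ with $(C-x)\cap -S=\{0\}$.

(2) $d(z):=\inf\{\|z+s\| \mid s\in S\}$ is the distance from $z$ to $-S$. It is continuous and, since $S$ is a convex cone, subadditive and positively homogeneous.

(3) $\phi\in X^*$ is a functional with
$$\inf_{\theta\in\Theta}\phi(\theta)\ \ge\ 2\sup_{\theta\in\Theta}\|\theta\|\ >\ 0 .$$
To obtain one, separate $0$ strictly from $\operatorname{cl}(\Theta)$ and rescale. We put $k:=\|\phi\|+2$.

By homogeneity, $\phi(s)\ge2\|s\|$ for all $s$ in $S$. Thus the function $\phi+2\|\cdot\|$ is nonpositive on $-S$. It is also $k$-Lipschitz, and so
$$\phi(z)+2\|z\|\le k\,d(z)\qquad\text{for all } z\in X. \tag{1.1}$$

We need the following case of the variational principle of [Ekeland 1]. The proof is the customary one.

**Theorem 1.1 (Ekeland).** *Let $C$ be a closed subset of a Banach space, let $f:C\to\mathbb{R}$ be continuous and bounded below, and let $x_0\in C$. Then there is $x\in C$ such that $\|x-x_0\|\le f(x_0)-f(x)$ and*
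$$f(x)\le f(c)+\|c-x\|\qquad\text{for all } c\in C. \tag{1.2}$$

*Proof.* For $u\in C$ let $T(u):=\{c\in C \mid f(c)+\|c-u\|\le f(u)\}$. This set is closed and contains $u$, and $T(v)\subset T(u)$ whenever $v\in T(u)$. Starting from $x_0$, choose $x_{j+1}\in T(x_j)$ with $f(x_{j+1})\le\inf_{T(x_j)}f+2^{-j}$. Every $c\in T(x_{j+1})\subset T(x_j)$ satisfies
$$\|c-x_{j+1}\|\le f(x_{j+1})-f(c)\le2^{-j}.$$
By completeness, the nested closed sets $T(x_j)$ have exactly one common point $x$. Now $x\in T(x_0)$ is the first assertion, and $T(x)\subset\bigcap_jT(x_j)=\{x\}$ gives (1.2). $\square$

## 2. SUPER EFFICIENCY VIA PENALIZATION

This section shows how to find a super efficient point near a given point of $C$. We begin with the definition of Borwein and Zhuang.

**Definition 2.1.** A point $x\in C$ is *super efficient*, written $x\in SE(C,S)$, if for some $M>0$
$$\operatorname{cl}[\operatorname{cone}(C-x)]\cap(B-S)\subset MB. \tag{2.1}$$

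We have $SE(C,S)\subset E(C,S)$. Indeed, if $c\in C$ and $c-x\in-S$, then the left side of (2.1) contains every positive multiple of $c-x$, so (2.1) forces $c=x$.

To verify (2.1) it is enough to show that
$$\|z\|\le M\,d(z)\qquad\text{for all } z\in C-x. \tag{2.2}$$
This is because the inequality extends to $\operatorname{cl}[\operatorname{cone}(C-x)]$ by homogeneity and continuity, while $d\le1$ on $B-S$.

In the next proposition, the weight $n$ of the penalty affects the constant $M$ but not the distance from $x_0$.

**Proposition 2.2.** *Let $X$ be a Banach space, let $C$ be closed and let $x_0\in C$. With $S$, $d$, $\phi$ and $k$ as in §1, suppose that $n\ge0$ and $\varepsilon>0$ satisfy*
$$\phi(c-x_0)+n\,d(c-x_0)\ge-\varepsilon\qquad\text{for all } c\in C. \tag{2.3}$$
*Then there is $x\in SE(C,S)$ with $\|x-x_0\|\le\varepsilon$, and one may take $M=n+k$ in (2.1).*

*Proof.* Translate so that $x_0=0$, and apply Theorem 1.1 to $f:=\phi+nd$. The resulting point $x$ has $\|x\|\le-f(x)\le\varepsilon$. Let $c\in C$ and $z:=c-x$. Using in turn (1.2), the subadditivity of $f$, and (1.1), we get
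$$0\ \le\ f(c)-f(x)+\|z\|\ \le\ \phi(z)+n\,d(z)+\|z\|\ \le\ (n+k)\,d(z)-\|z\|. \tag{2.4}$$
This is (2.2) with $M=n+k$. $\square$

## 3. THE DENSITY THEOREM

It remains to show that at an efficient point (2.3) can be arranged for every $\varepsilon>0$. The statement of the theorem uses one more term.

**Definition 3.1.** The set $C$ is *$S$-lower bounded* if $C\subset rB+S$ for some $r>0$.

**Theorem 3.2 (Borwein and Zhuang).** *Let $X$ be a Banach space, let the ordering cone $S$ have a closed bounded base $\Theta$, and let $C\subset X$ be nonempty. Suppose that either*

(1) *$C$ is weakly compact; or*

(2) *$C$ is weakly closed and $S$-lower bounded, and $\Theta$ is weakly compact.*

*Then $E(C,S)$ is nonempty and $SE(C,S)$ is a norm-dense subset of it.*

*Proof.* In both cases $C$ is weakly closed, hence closed. Also $\phi$ is bounded below on $C$: in case (1) by compactness, and in case (2) because $\phi\ge0$ on $S$. So at any point of $C$, (2.3) holds with $n=0$ and $\varepsilon$ large. Proposition 2.2 gives $\varnothing\ne SE(C,S)\subset E(C,S)$.

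Now let $x_0\in E(C,S)$ and $\varepsilon>0$. Translate so that $x_0=0$; then $C\cap-S=\{0\}$. By Proposition 2.2 it suffices to show that (2.3) holds for some $n$. If it does not, there are $c_n\in C$ with
$$\phi(c_n)+n\,d(c_n)<-\varepsilon,\qquad n=1,2,\dots. \tag{3.1}$$
Since $\phi$ is bounded below on $C$, we have $d(c_n)\to0$. Choose $s_n\in S$ with $\|c_n+s_n\|\to0$. The sequences $(c_n)$ and $(-s_n)$ then have the same weak cluster points.

There is at least one such point $c$. In case (1) this is immediate. In case (2), write $s_n=\lambda_n\theta_n$ with $\lambda_n\ge0$ and $\theta_n\in\Theta$. The numbers $\phi(s_n)=\phi(c_n+s_n)-\phi(c_n)$ are bounded above and $\inf_\Theta\phi>0$, so $\lambda:=\sup_n\lambda_n$ is finite. Thus $(s_n)$ lies in the weakly compact set $[0,\lambda]\Theta$.

As $C$ and $-S$ are weakly closed, $c\in C\cap-S=\{0\}$. But (3.1) gives $\phi(c)\le-\varepsilon$, a contradiction. $\square$

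Observe that $S$-lower boundedness served only to bound $\phi$ below. In (2) it may therefore be replaced by the weaker assumption that some functional in $X^*$ with positive infimum on $\Theta$ is bounded below on $C$.

A step like Theorem 1.1 is to be expected in any proof of case (2). Take $S$ to be a ray and $C$ to be closed, bounded and convex. At a super efficient point $x$, the closed convex cone $\operatorname{cl}[\operatorname{cone}(C-x)]$ is not all of $X$, so $x$ is a support point of $C$. Thus case (2) contains the existence of support points, proved in [Bishop-Phelps].

In case (1), on the other hand, both Theorem 1.1 and the completeness of $X$ can be dispensed with, because exact minimizers will do.

**Proposition 3.3.** *Let $X$ be a normed space, with $S$, $d$ and $\phi$ as in §1. Let $C$ be weakly compact and let $x_0\in E(C,S)$. For $n=1,2,\dots$ the function $c\mapsto\phi(c)+n\,d(c-x_0)$ attains its minimum on $C$. For any choice of minimizers $x_n$ we have $x_n\in SE(C,S)$ and $\|x_n-x_0\|\to0$.*

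*Proof.* Again let $x_0=0$. The function $\phi+nd$ is continuous and convex, hence weakly lower semicontinuous, so it has a minimizer $x_n$ on $C$. A minimizer satisfies (1.2), and so is super efficient by (2.4).

From $\phi(x_n)+n\,d(x_n)\le0$ we get $d(x_n)\to0$. As above, every weak cluster point of $(x_n)$ lies in $C\cap-S=\{0\}$, so $x_n\to0$ weakly by compactness. Finally, (1.1) gives $2\|x_n\|\le k\,d(x_n)-\phi(x_n)\to0$. $\square$

## CONCLUSION

Each hypothesis of the density theorem has a visible role in the proof. The bounded base gives inequality (1.1). The lower bound and weak compactness make an efficient point an approximate minimizer of $\phi+nd$. Completeness then supplies a nearby point satisfying (1.2), and (2.4) shows that this point is super efficient, with the explicit constant $n+k$.
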